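\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{protocol}{Protocol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{When Is Wiretapped Oblivious Transfer Possible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice and Bob want to carry out string oblivious transfer (OT) using a discrete memoryless broadcast channel and public discussion. A passive eavesdropper receives the second channel output and may collude with either of them ($2$-privacy). For honest-but-curious users and finite alphabets, we give a necessary and sufficient condition for the $2$-private OT capacity to be positive: some power of the channel, after local reweighting by the users, must violate an explicit inequality between conditional variances. This condition is multi-letter. We reduce it to a closed form for four families: channels whose outputs are physically degraded or conditionally independent; main channels whose support graph has no four-cycle, such as the erasure channel, with an arbitrary eavesdropper; binary symmetric broadcast channels with correlated noise of full support; and binary-input channels whose uses are exposed at random. In particular, every nontrivial degraded erasure channel has positive $2$-private capacity, contrary to a conjecture of Mishra, Dey, Prabhakaran and Diggavi. For general channels, we show that deciding whether the capacity is positive is NP-hard.
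\end{abstract}

\section{Introduction}

Two mutually distrusting users can compute any function securely once they have oblivious transfer (OT) \cite{Kil88}. In $1$-of-$2$ OT, Bob receives the string of his choice from two held by Alice. He learns nothing about the other string, and she learns nothing about his choice. Noiseless communication cannot provide OT with unconditional security, but a noisy channel can \cite{CK}. For two users alone, the channels that suffice are known, and each of them gives OT at a positive rate \cite{Kil00,NW,AC}. For honest-but-curious users, the criterion involves only $2\times2$ submatrices of the channel.

Mishra, Dey, Prabhakaran and Diggavi \cite{MDPD} added an eavesdropper Eve, who hears the public discussion and has her own channel output. A protocol is \emph{$2$-private} if it remains secure when Eve pools her view with that of either user, and \emph{$1$-private} if it is secure without such collusion. They found the $2$-private capacity when Bob and Eve see independent erasures. Their protocol publishes a set of received positions and a set of erased positions, so it fails when Eve's erasures depend on Bob's. For the physically degraded erasure channel, they conjectured that the $2$-private capacity is zero. Pei, Kang and Liu \cite{PKL} later treated dependent erasures under $1$-privacy.

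A related line of work lets a corrupted user know more than an honest one. Damg{\aa}rd, Kilian and Salvail \cite{DKS} considered an OT that leaks the choice with probability $p$ and the unchosen message with probability $q$. It can be amplified exactly when $p+q<1$. Their impossibility proof imitates the resource by a noiseless protocol. Sufficient conditions are known for weak erasure and weak binary symmetric channels \cite{Wul}, elastic binary symmetric channels \cite{KMS,CDLR}, and channels of small log-ratio leakage \cite{HMSS}. Several of these results allow malicious users, but each concerns a particular family of resources or a worst-case guarantee.

This paper asks which broadcast channels have positive $2$-private OT capacity. The analogous question for secret key agreement has multi-letter answers by Orlitsky and Wigderson \cite{OW} and by Gohari, G\"unl\"u and Kramer \cite{GGK}. We take two ideas from that literature. One is to reweight a source by local rejection \cite{Mau,GGK}. The other is to replace Eve by an observer who is weaker in the less noisy order \cite{GGK}, which Pauwels, Gisin and Renner \cite{PGR} used to exhibit bound information. In OT, the substitute has to be compared with two different coalitions at once.

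\subsection{Contributions and organization of the paper}

All results are for honest-but-curious users and finite alphabets. They determine whether the capacity is positive, not its value.

\begin{itemize}
\item For every broadcast channel, we give a multi-letter necessary and sufficient condition for positive $2$-private capacity (Theorem~\ref{t:main}). It follows that if one bit can be transferred with vanishing error and leakage, then strings can be transferred at a positive rate. We also give a single-letter sufficient condition for zero capacity (Theorem~\ref{t:sep}).
\item We obtain closed-form criteria for four families of channels (Theorems~\ref{t:deg}--\ref{t:exp}). These include all physically degraded channels and all ways of wiretapping a binary erasure channel. The conjecture of \cite{MDPD} is false for every nontrivial choice of erasure probabilities (Corollary~\ref{c:bec}).
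\item We show that deciding positivity is NP-hard (Theorem~\ref{t:np}). Unless $\mathrm{P}=\mathrm{NP}$, the simple two-party criterion has no efficiently checkable counterpart for wiretapped channels.
\end{itemize}

Section~\ref{s:res} defines the problem and states the results. Sections~\ref{s:main}--\ref{s:np} prove them. A summary and open problems follow. The appendices contain two supporting proofs and an example.

\section{Problem Statement and Results}\label{s:res}

\subsection{Notation}

Bold letters denote tuples. For a real random variable $F$, put $\mmse(F|S):=\E(F-\E[F|S])^2$. A random variable is \emph{$\varepsilon$-uniform given $S$} if the total variation distance between its conditional law and the uniform law has mean at most $\varepsilon$.

The broadcast channel is $W(y,z|x)$. Alice sends $x$, Bob receives $y$ and Eve receives $z$. The marginal $W(y|x)$ is the \emph{main channel}. Output symbols that never occur are deleted. An \emph{edge} is a pair $(x,y)$ with $W(y|x)>0$. A symbol $z$ is \emph{compatible} with $(x,y)$ if $W(y,z|x)>0$.

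\subsection{Oblivious Transfer over an Arbitrary Wiretapped Channel}

We use the model of \cite{MDPD}, with any finite input alphabet. Alice holds $m$-bit strings $K_0,K_1$ and Bob holds a bit $U$, all independent and uniform. In an \emph{$(m,n)$-protocol}, Alice uses the channel $n$ times. The users have private randomness, and may exchange finitely many finite public messages before, between and after the channel uses. Let $\Lambda$ be the public transcript. The views $V_A$ and $V_B$ consist of the user's input, private randomness, channel symbols and $\Lambda$. Eve's view is $V_E=(\bs Z,\Lambda)$. Bob computes an estimate $\hat K$ from $V_B$.

\begin{definition}
The \emph{$2$-private capacity} $C_{2P}$ is the supremum of the rates $R$ for which there are $(m,n)$-protocols with $m/n\to R$ and
\begin{align}
P[\hat K\ne K_U]&\to0,\label{e:1}\\
I(K_{\overline U};V_B,V_E)&\to0,\label{e:2}\\
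I(U;V_A,V_E)&\to0,\label{e:3}\\
I(K_0,K_1,U;V_E)&\to0,\label{e:4}
\end{align}
where $\overline U=1-U$.
\end{definition}

\begin{definition}
A \emph{tilt} of $W^n$ is a probability distribution of the form
\[Q(\bs x,\bs y,\bs z)\propto a(\bs x)\,b(\bs y)\prod_{i=1}^nW(y_i,z_i|x_i),\qquad a,b\ge0.\]
\end{definition}

We consider two inequalities under a tilt $Q$. The first concerns real functions $f=f(\bs X)$ and $g=g(\bs Y)$:
\begin{equation}
\E(f-g)^2\ \ge\ \mmse(f|\bs Y,\bs Z)+\mmse(g|\bs X,\bs Z).\tag{V}\label{V}
\end{equation}
It compares the mean square of the noise $f-g$ with the sum of the two coalitions' uncertainties about that noise. The second concerns positive functions $\varphi=\varphi(\bs X)$ and $\gamma=\gamma(\bs Y)$:
\begin{equation}
\ln\E[\varphi\gamma]\ \ge\ \E\ln\E[\varphi|\bs Y,\bs Z]+\E\ln\E[\gamma|\bs X,\bs Z].\tag{D}\label{D}
\end{equation}
With $Q'\propto\varphi\gamma Q$, this says that $D(Q\|Q')$ is at least the sum of the conditional divergences given $(\bs Y,\bs Z)$ and given $(\bs X,\bs Z)$.

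\begin{theorem}[Positivity of the $2$-private capacity]\label{t:main}
For every broadcast channel $W$, the following are equivalent.
\begin{enumerate}
\item[(i)] $C_{2P}>0$.
\item[(ii)] There are $(1,n)$-protocols satisfying \eqref{e:1}--\eqref{e:3}.
\item[(iii)] For some $n$, some tilt of $W^n$ violates \eqref{V} for some $f,g$.
\item[(iv)] For some $n$, some tilt of $W^n$ violates \eqref{D} for some $\varphi,\gamma$.
\end{enumerate}
\end{theorem}

To prove that the capacity is zero, one must verify \eqref{V} for every $n$. The next result does this with a single-letter object.

One channel \emph{dominates} another with the same input alphabet if, for every input distribution and every real function of the input, its output gives an mmse that is no larger. A channel dominates any degraded version of itself. Domination is the $\chi^2$ form of the less noisy order \cite{MP}, although we use only the definition.

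\begin{definition}
A \emph{separator} is a channel $T(t|x,y)$ from the edges to a finite set such that, for each $t$, the matrix $W(y|x)T(t|x,y)$ has rank at most one. It is \emph{dominated} if both of the following hold:
\begin{itemize}
\item for each fixed $x$, the channel from $y$ to $Z$ dominates the channel from $y$ to $T$;
\item for each fixed $y$, the channel from $x$ to $Z$ dominates the channel from $x$ to $T$.
\end{itemize}
In both cases the input ranges over the symbols that form an edge with the fixed one.
\end{definition}

\begin{theorem}[A certificate of zero capacity]\label{t:sep}
If $W$ has a dominated separator, then $C_{2P}=0$.
\end{theorem}

These results are proved in Sections~\ref{s:main} and~\ref{s:sep}. Section~\ref{s:fam} shows that each channel in the following four families either violates \eqref{V} with $n=1$ or has a dominated separator.

\subsection{Degraded or Conditionally Independent Outputs}

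\begin{theorem}\label{t:deg}
Suppose $W(y,z|x)=W(y|x)V(z|y)$ or $W(y,z|x)=W(y|x)V(z|x)$ for some channel $V$. Then $C_{2P}>0$ if and only if there are $x,x',y,y',z$ such that $W(y,z|x)$, $W(y',z|x)$ and $W(y,z|x')$ are positive and
\[W(y,z|x)W(y',z|x')\ne W(y',z|x)W(y,z|x').\]
\end{theorem}

For these channels, it is thus enough that the two-party criterion hold conditionally on one value of Eve's output.

\subsection{Main Channels without Four-Cycles}

A \emph{four-cycle} is a set $\{x,x'\}\times\{y,y'\}$ of four distinct edges. Erasure channels and the Z-channel have none. For an edge $(x,y)$, define
\begin{align*}
\alpha_{xy}&:=P[Z\text{ is compatible with }(x,y')\text{ for some }y'\ne y\mid x,y],\\
\beta_{xy}&:=P[Z\text{ is compatible with }(x',y)\text{ for some }x'\ne x\mid x,y].
\end{align*}

\begin{theorem}\label{t:c4}
Suppose the main channel has no four-cycle. Eve's output may depend on $(X,Y)$ arbitrarily. Then $C_{2P}>0$ if and only if $\alpha_{xy}+\beta_{xy}>1$ for some edge.
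\end{theorem}

This has the form of the threshold $p+q<1$ of \cite{DKS}. However, only observations that identify the other user's symbol with certainty count as leakage. Any weaker evidence can be overcome.

\begin{corollary}\label{c:bec}
Consider a binary erasure broadcast channel whose erasure pattern is independent of the input. Let $p_{ij}$ be the probability that Bob's and Eve's erasure indicators equal $i$ and $j$, respectively. Then $C_{2P}>0$ if and only if
\[p_{01}>0,\qquad p_{11}>0,\qquad\text{and}\qquad(p_{00}>0\ \text{ or }\ p_{11}>p_{10}).\]
In particular, a BEC$(\epsilon_1)$ to Bob followed by a BEC$(\epsilon_2)$ to Eve has $C_{2P}>0$ if and only if $0<\epsilon_1<1$ and $\epsilon_2>0$.
\end{corollary}

\subsection{Binary Symmetric Channels with Correlated Noise}

Let $Y=X\oplus N_1$ and $Z=X\oplus N_2$, where the pair of bits $(N_1,N_2)$ is independent of $X$. Put $\delta=P[N_1=1]$, $u=P[N_2=1|N_1=0]$ and $v=P[N_2=1|N_1=1]$.

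\begin{theorem}\label{t:bsc}
For $0<\delta<1/2$ and $0<u,v<1$, we have $C_{2P}>0$ if and only if
\[\delta^2\,\bigl|u(1-u)-v(1-v)\bigr|<(1-2\delta)\,u(1-u).\]
\end{theorem}

\subsection{Randomly Exposed Channel Uses}

Let the input be binary. Independently of $(X,Y)$, Eve receives $Z=(X,Y)$ with probability $p$ and $Z=\bot$ otherwise. Assume that some $y$ forms an edge with both inputs; otherwise Bob always knows $X$. Let $\Gamma\in[1,\infty]$ be the ratio of the largest to the smallest value of $W(y|1)/W(y|0)$.

\begin{theorem}\label{t:exp}
For this channel, $C_{2P}>0$ if and only if $p<\frac12(1-\Gamma^{-1/2})$.
\end{theorem}

The corresponding source has positive secret key capacity exactly when $p<1-\Gamma^{-1/2}$ \cite[Theorem 5]{GGK}. So $2$-private OT tolerates exactly half as much exposure as key agreement.

\subsection{Complexity of the General Problem}

\begin{theorem}\label{t:np}
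Given a broadcast channel as a table of rational numbers, it is NP-hard to decide whether $C_{2P}>0$.
\end{theorem}

This result is proved in Section~\ref{s:np}.

\section{Arbitrary Wiretapped Channels: Proof of Theorem~\ref{t:main}}\label{s:main}

We prove (iv)$\Rightarrow$(i) first, and then (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(iv).

\subsection{Achievability}

The main step turns a violation of \eqref{D} into a binary symmetric correlation whose noise is almost independent of each coalition's view. Known reductions then give a positive rate.

Treat the $n$ channel uses in (iv) as one symbol, and let $Q\propto abW$ be the violating tilt. Let the right side of \eqref{D} exceed the left by $3\eta>0$. After multiplying $\varphi$ and $\gamma$ by constants,
\begin{equation}
\E\ln\E[\varphi|Y,Z]=\E\ln\E[\gamma|X,Z]=\eta,\qquad \E[\varphi\gamma]=e^{-\eta}.\label{e:norm}
\end{equation}
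Jensen's inequality gives $\E\varphi\ge e^\eta$ and $\E\gamma\ge e^\eta$.

Each user will attach a private label to a block of symbols. The two labels almost always differ. On the rare blocks where they agree, both coalitions still believe that they differ. The parity of the number of agreements is therefore hidden from both.

\begin{protocol}[Producing hidden noise]\label{p:1}
\emph{Parameters:} a block length $\ell$,
\[\tau=\frac{1+e^{-\eta\ell}}{1+(\E\varphi)^\ell+(\E\gamma)^\ell+e^{-\eta\ell}},\qquad M=\lceil1/\tau\rceil,\]
and $c>0$ small enough that each user's two probabilities below sum to at most one.
\begin{enumerate}
\item Alice sends $\ell$ independent uniform symbols.
\item Alice takes the label $j\in\{0,1\}$ with probability $c\prod_ia(x_i)\varphi(x_i)^j$. Bob takes the label $k\in\{0,1\}$ with probability $c\prod_ib(y_i)\gamma(y_i)^k$. Each announces only whether a label was taken. The block is accepted if both were.
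\item Steps 1 and 2 are repeated a fixed number of times, chosen so that at least $M$ blocks are accepted with probability at least $1-1/\ell$.
\item From the first $M$ accepted blocks, Alice outputs $A=\bigoplus_sj_s$ and Bob outputs $B=\bigoplus_s(1-k_s)$. If there are too few blocks, both output $0$.
\end{enumerate}
\end{protocol}

\begin{lemma}\label{l:1}
Let $N=A\oplus B$ and $\theta=(1-e^{-2})/2$. As $\ell\to\infty$, both $P[N=1|V_A,V_E]$ and $P[N=1|V_B,V_E]$ converge to $\theta$ in probability.
\end{lemma}

\begin{proof}
Condition on any public announcements with at least $M$ accepted blocks. The blocks are then independent, and an accepted block has law
\[P(\bs x,\bs y,\bs z,j,k)\propto\prod_{i=1}^\ell Q(x_i,y_i,z_i)\varphi(x_i)^j\gamma(y_i)^k.\]
Thus $P[j=k]=\tau\to0$ and $P[j=k=0\mid j=k]\to1$.

Let $\pi=P[j=k|\bs X,\bs Z,j]$ be the posterior of Alice and Eve in one such block. When $j=0$,
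\[\pi=\Bigl(1+\prod_{i=1}^\ell\E_Q[\gamma|X_i,Z_i]\Bigr)^{-1}.\]
Given $j=k=0$, the symbols are i.i.d.\ with law $Q$. By \eqref{e:norm} and the law of large numbers, the product then tends to infinity in probability. Hence
\[\E\pi=\tau,\qquad \E\pi^2=\tau\,\E[\pi\mid j=k]=o(\tau).\]
For the $M$ independent blocks, $\sum_s\pi_s$ has mean tending to $1$ and variance tending to $0$. Also $\E\sum_s\pi_s^2\to0$. Since $N$ is the parity of the number of blocks with $j_s=k_s$,
\[\E[(-1)^N|V_A,V_E]=\prod_{s=1}^M(1-2\pi_s)\to e^{-2}\]
in probability. The argument for Bob and Eve is symmetric.
\end{proof}

Let $\F$ be the field with $256$ elements.

\begin{lemma}\label{l:2}
Assume (iv). For every $\varepsilon>0$, a protocol with a fixed finite number of channel uses gives Alice $(\bar s,\bar r)\in\F^2$ and Bob $(\bar u,\bar h)\in\F^2$ with the following properties, where $h^*=\bar s\bar u+\bar r$:
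\begin{itemize}
\item $P[\bar h\ne h^*]\le\varepsilon$;
\item $\bar u$ is $\varepsilon$-uniform given $(V_A,V_E)$;
\item $\bar s$ is $\varepsilon$-uniform given $(V_B,V_E,h^*)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:3}
If such a protocol exists with $\varepsilon=1/5120$, then $C_{2P}>0$.
\end{lemma}

Lemma~\ref{l:2} applies the reductions of Cr\'epeau \cite{Cre} and Gilboa \cite{Gil} to the output of Protocol~\ref{p:1}. Lemma~\ref{l:3} uses a constant-rate combiner in the manner of Harnik et al.\ \cite{HIKN}, built on algebraic-geometric secret sharing \cite{CC}. These techniques are known. Appendices~\ref{a:2} and~\ref{a:3} give full proofs under our security conditions. Together the lemmas prove (iv)$\Rightarrow$(i).

\subsection{Converse}

Keeping only the first bit of each string shows (i)$\Rightarrow$(ii).

To prove (ii)$\Rightarrow$(iii), suppose that \eqref{V} holds for every tilt of every power. Fix a protocol, and let $R_A,R_B$ be the users' inputs together with their private randomness. Given $R_A=r_A$ and $R_B=r_B$, the probability of $(\bs x,\bs y,\bs z,\lambda)$ is
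\[A_\lambda(r_A,\bs x)\,B_\lambda(r_B,\bs y)\,W^n(\bs y,\bs z|\bs x).\]
Here $A_\lambda$ and $B_\lambda$ indicate that the respective user's transmissions follow the protocol. So, given $\Lambda=\lambda$, the law of $(\bs X,\bs Y,\bs Z)$ is a tilt. Moreover, $R_A$ is conditionally independent of $(R_B,\bs Y,\bs Z)$ given $(\bs X,\Lambda)$, and symmetrically for $R_B$.

Let $f$ and $g$ be bounded functions of $V_A$ and $V_B$. Put $\bar f=\E[f|\bs X,\Lambda]$ and $\bar g=\E[g|\bs Y,\Lambda]$. The conditional independences give
\begin{align*}
\E(f-g)^2&=\E(\bar f-\bar g)^2+\E(f-\bar f)^2+\E(g-\bar g)^2,\\
\mmse(f|V_B,V_E)&=\mmse(\bar f|\bs Y,\bs Z,\Lambda)+\E(f-\bar f)^2,\\
\mmse(g|V_A,V_E)&=\mmse(\bar g|\bs X,\bs Z,\Lambda)+\E(g-\bar g)^2.
\end{align*}
Applying \eqref{V} to $\bar f,\bar g$ for each $\lambda$ and averaging, we get
\begin{equation}
\E(f-g)^2\ge\mmse(f|V_B,V_E)+\mmse(g|V_A,V_E).\label{e:views}
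\end{equation}

Now take the protocols in (ii), write the bits $K_0,K_1,\hat K$ as $\pm1$, and put $f=K_0+K_1$ and $g=\hat K$. By \eqref{e:1}, $g-K_U\to0$ in mean square, so the left side of \eqref{e:views} tends to $1$. The first term on the right is $\mmse(K_{\overline U}|V_B,V_E)+o(1)$. It tends to $1$ by \eqref{e:2} and Pinsker's inequality. The second is $\mmse(K_U|V_A,V_E)+o(1)$, which tends to $P[K_0\ne K_1]=1/2$ by \eqref{e:3}. This gives $1\ge3/2$, a contradiction.

Finally, we prove (iii)$\Rightarrow$(iv). Centering $f$ and $g$ preserves a violation of \eqref{V}. For centered functions, \eqref{V} reads
\begin{equation}
2\Cov(f,g)\le\Var\E[f|\bs Y,\bs Z]+\Var\E[g|\bs X,\bs Z].\label{e:cov}
\end{equation}
Take $\varphi=1+tf$ and $\gamma=1-tg$. The right side of \eqref{D} minus its left side equals
\[\frac{t^2}{2}\Bigl(2\Cov(f,g)-\Var\E[f|\bs Y,\bs Z]-\Var\E[g|\bs X,\bs Z]\Bigr)+O(t^3).\]
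If \eqref{e:cov} fails, this is positive for small $t>0$. \qed

\section{Dominated Separators: Proof of Theorem~\ref{t:sep}}\label{s:sep}

Fix a tilt of $W^n$ and functions $f,g$. Generate each $T_i$ from $(X_i,Y_i)$ by the separator, using fresh randomness. By the rank condition, $\bs X$ and $\bs Y$ are independent given $\bs T$. Therefore
\begin{equation}
\E(f-g)^2\ge\mmse(f-g|\bs T)=\mmse(f|\bs Y,\bs T)+\mmse(g|\bs X,\bs T).\label{e:T}
\end{equation}

We compare $\bs T$ with $\bs Z$ one coordinate at a time. Put $O=(\bs X,T_1,\dots,T_{i-1},Z_{i+1},\dots,Z_n)$ and $\tilde g=\E[g|O,Y_i]$. Let $S$ be either $Z_i$ or $T_i$. It is independent of $(O,\bs Y)$ given $(X_i,Y_i)$, so
\[\mmse(g|O,S)=\E(g-\tilde g)^2+\mmse(\tilde g|O,S).\]
Given $O$, the symbol $X_i$ is fixed and $\tilde g$ is a function of $Y_i$. By domination, the last term is no larger for $S=Z_i$ than for $S=T_i$. Chaining over $i$ gives $\mmse(g|\bs X,\bs Z)\le\mmse(g|\bs X,\bs T)$. Symmetrically, $\mmse(f|\bs Y,\bs Z)\le\mmse(f|\bs Y,\bs T)$.

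With \eqref{e:T}, this proves \eqref{V}. Theorem~\ref{t:main} gives $C_{2P}=0$. \qed

\section{Closed-Form Criteria: Proofs of Theorems~\ref{t:deg}--\ref{t:exp}}\label{s:fam}

All tilts in this section have $n=1$. By rescaling $f$ and $g$ in \eqref{e:cov}, we see that $C_{2P}>0$ whenever some tilt has
\begin{equation}
\Cov(f,g)^2>\Var\E[f|Y,Z]\cdot\Var\E[g|X,Z].\label{e:prod}
\end{equation}

\subsection{Proof of Theorem~\ref{t:deg}}

\emph{Achievability.} Suppose $W(y,z|x)=W(y|x)V(z|y)$, and take symbols as in the statement. Let $a$ and $b$ be the indicators of $\{x,x'\}$ and $\{y,y'\}$. The tilt preserves the Markov chain $X-Y-Z$. Put $f=\mathbf1[X=x]$ and $g=\E[f|Y]$. Then $\E(f-g)^2=\mmse(f|Y,Z)$.

The corresponding minor of the main channel is nonzero, so $g(y)\ne g(y')$. Since $z$ is compatible with both $(x,y)$ and $(x,y')$, we have $\mmse(g|X,Z)>0$. Thus \eqref{V} fails. For $W(y,z|x)=W(y|x)V(z|x)$, exchange the roles of $X$ and $Y$.

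\emph{Converse.} Suppose there are no such symbols, and fix $z$. In the matrix $W(y,z|x)$, every $2\times2$ submatrix with three positive entries is singular, so its fourth entry is positive too. Each connected component of the support is therefore a full rectangle, on which the matrix has rank one. Let $T$ consist of $Z$ and the component containing $(X,Y)$. This is a separator. It is a function of $(X,Z)$ and also of $(Y,Z)$, so it is dominated. \qed

\subsection{Proof of Theorem~\ref{t:c4} and Corollary~\ref{c:bec}}

The following lemma holds for every channel.

\begin{lemma}\label{l:supp}
Let $(x,y)$ be an edge. Let $\mathcal A\not\ni x$ and $\mathcal B\not\ni y$ be sets of inputs and outputs such that $\mathcal A\times\mathcal B$ contains no edge. Given $(x,y)$, let $\alpha$ be the probability that $Z$ is compatible with some pair in $\{x\}\times\mathcal B$. Define $\beta$ likewise with $\mathcal A\times\{y\}$. If $\alpha+\beta>1$, then $C_{2P}>0$.
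\end{lemma}

\begin{proof}
Take $a=\mathbf1_{\{x\}}+L\mathbf1_{\mathcal A}$, $b=\mathbf1_{\{y\}}+L\mathbf1_{\mathcal B}$, $f=\mathbf1_{\mathcal A}$ and $g=\mathbf1_{\{y\}}$. We omit the common normalizing factor. On the support of the tilt, $f$ and $g$ differ only at $(x,y)$. So the left side of \eqref{V} is $W(y|x)$. As $L\to\infty$,
\[\mmse(g|X,Z)=\sum_{z:\,W(y,z|x)>0}W(y,z|x)\frac{L\,W(\mathcal B,z|x)}{W(y,z|x)+L\,W(\mathcal B,z|x)}\to\alpha W(y|x).\]
Similarly, $\mmse(f|Y,Z)\to\beta W(y|x)$. Hence \eqref{V} fails for large $L$.
\end{proof}

\emph{Achievability.} Let $\mathcal A$ be the other neighbors of $y$ and $\mathcal B$ the other neighbors of $x$. An edge in $\mathcal A\times\mathcal B$ would complete a four-cycle. So Lemma~\ref{l:supp} applies with $\alpha=\alpha_{xy}$ and $\beta=\beta_{xy}$.

\emph{Converse.} Suppose $\alpha_{xy}+\beta_{xy}\le1$ on every edge. Let $T$ equal $(x,*)$ with probability $\alpha_{xy}$, $(*,y)$ with probability $\beta_{xy}$, and $(x,y)$ otherwise. Each value of $T$ fixes $X$ or $Y$, so $T$ is a separator.

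For fixed $x$, it can be generated from $Z$ as follows. If $Z$ leaves more than one $y$ possible, output $(x,*)$. This happens with probability $\alpha_{xy}$. Otherwise $y$ is known, and the other two values can be output in the right proportion. The case of fixed $y$ is symmetric. Thus $T$ is dominated.

\emph{The corollary.} Unerased edges have $\beta_{xy}=0$. If $(x,\bot)$ is an edge, then
\[\alpha_{x\bot}=\frac{p_{11}\mathbf1[p_{01}>0]+p_{10}\mathbf1[p_{00}>0]}{p_{10}+p_{11}},\qquad\beta_{x\bot}=\frac{p_{11}}{p_{10}+p_{11}}.\]
The sum exceeds one exactly when $p_{11}\mathbf1[p_{01}>0]>p_{10}\mathbf1[p_{00}=0]$, which is the stated condition. The cascade has $p_{10}=0$, $p_{11}=\epsilon_1$ and $p_{01}=(1-\epsilon_1)\epsilon_2$. \qed

\subsection{Proof of Theorem~\ref{t:bsc}}

Put $\Gamma=(1-\delta)^2/\delta^2$, $d_1=|u-v|$, $d_2=|1-u-v|$ and $\omega=v(1-v)/(u(1-u))$. Then $d_1d_2/(u(1-u))=|1-\omega|$, and the condition of the theorem is $|1-\omega|<\Gamma-1$.

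\emph{Achievability.} Take $a(0)=b(0)=1$, $a(1)=b(1)=t$, $f=X$ and $g=Y$. As $t\to0$, we have $\Cov(X,Y)=t^2(1-1/\Gamma)+O(t^3)$.

Given $X=0$, the probability of $Y=1$ is $t/\sqrt\Gamma+O(t^2)$. Since $Z$ is binary, the conditional variance of $\E[Y|X,Z]$ is $\Cov(Y,Z|X=0)^2/\Var(Z|X=0)$. The event $X=1$ and the term $\Var\E[Y|X]$ each contribute $O(t^3)$ to the total variance. This and the symmetric computation give
\[\Var\E[Y|X,Z]=\frac{t^2d_1^2}{\Gamma u(1-u)}+O(t^3),\qquad\Var\E[X|Y,Z]=\frac{t^2d_2^2}{\Gamma u(1-u)}+O(t^3).\]
So \eqref{e:prod} holds for small $t$ when $\Gamma-1>|1-\omega|$.

\emph{Converse.} Consider a binary channel $S\to O$ with $P[O=1|S=i]=q_i$ and $d=|q_1-q_0|>0$. If $P[S=1]=\pi$, then
\[\Var\E[S|O]=\frac{\pi^2(1-\pi)^2}{(1-\pi)\,q_0(1-q_0)/d^2+\pi\,q_1(1-q_1)/d^2+\pi(1-\pi)}.\]
Hence one such channel dominates another if both of its numbers $d^2/(q_i(1-q_i))$ are at least as large.

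Assume $|1-\omega|\ge\Gamma-1$, so that $d_1,d_2>0$. Define $T$ in the same way as $Z$, but with parameters
\[u'=\tfrac12\bigl(1-\kappa(d_1+d_2)\bigr),\qquad v'=\tfrac12\bigl(1+\kappa(d_1-d_2)\bigr).\]
As $\kappa$ runs over $(0,1/(d_1+d_2))$, the ratio $v'(1-v')/(u'(1-u'))$ runs from $1$ to $\infty$. Choose $\kappa$ so that it equals $\Gamma$. This is exactly the rank condition, so $T$ is a separator.

The gaps $d$ for $Z$ are $d_1$ when $x$ is fixed and $d_2$ when $y$ is fixed. For $T$ they are $\kappa d_1$ and $\kappa d_2$. It therefore suffices to show that $\kappa^2u(1-u)\le u'(1-u')$ and $\kappa^2v(1-v)\le v'(1-v')$. We have
\[\kappa^2d_1d_2=(\Gamma-1)\,u'(1-u')=(1-1/\Gamma)\,v'(1-v'),\]
so these inequalities become $|1-\omega|\ge\Gamma-1$ and $|1-\omega|/\omega\ge1-1/\Gamma$. The first is our assumption. It implies $\omega\ge\Gamma$ or $\omega\le2-\Gamma$, and the second holds in either case. \qed

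\subsection{Proof of Theorem~\ref{t:exp}}

If $\Gamma=1$, a constant is a dominated separator. If $\Gamma=\infty$, the main channel has a $2\times2$ submatrix with exactly one zero. For $p<1/2$, Lemma~\ref{l:supp} then applies with $\alpha=\beta=1-p$. For $p\ge1/2$, the separator that outputs $(x,*)$ or $(*,y)$ with equal probability is dominated.

Now let $1<\Gamma<\infty$ and $\rho=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. The claimed threshold is $\rho/(1+\rho)$. Label the inputs $x=\pm1$. Up to positive row and column factors, $W(y|x)=1+\rho xs_y$, where $s_y\in[-1,1]$ and both endpoints occur.

\emph{Achievability.} Tilt to two outputs with $s_y=\pm1$, with joint law $(1+\rho xs_y)/4$. Take $f=X$ and $g=s_Y$. The covariance is $\rho$, and both variances in \eqref{e:prod} equal $p+(1-p)\rho^2$. This is less than $\rho$ when $p<\rho/(1+\rho)$.

\emph{Converse.} Let $p\ge\rho/(1+\rho)$. With one user's symbol fixed, Eve's mmse for any function of the other symbol is $1-p$ times its variance. So we need a separator whose mmse is always at least $1/(1+\rho)$ times the variance.

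We use the following bound. Suppose real weights $\vartheta_t$ sum to one and satisfy $\sum_t\vartheta_t^2/T(t|i)\le C$ for every input $i$, where terms with $\vartheta_t=0$ are omitted. For any estimates $\hat g_t$, Cauchy--Schwarz gives
\[\Bigl(g(i)-\sum_t\vartheta_t\hat g_t\Bigr)^2\le C\sum_tT(t|i)\,(g(i)-\hat g_t)^2.\]
Averaging over $i$ shows that $\mmse(g|T)\ge\Var(g)/C$.

Write $s=s_y$ and define, for $t=\pm1$,
\[B(t|x,y)=\frac{(1+\sqrt\rho\,xt)(1+\sqrt\rho\,ts)}{2(1+\rho xs)},\qquad\kappa_y=\frac{1-\rho^2s^2}{(1+\rho)(1-\rho s^2)}\in(0,1].\]
Let $T$ be drawn from $B$ with probability $\kappa_y$, and equal $(*,y)$ otherwise. Each value gives a matrix of rank at most one.

For fixed $x$, put weights $\vartheta_t=(1+\sqrt\rho\,xt)/2$ on $t=\pm1$ and zero elsewhere. For every $y$,
\[\sum_t\frac{\vartheta_t^2}{\kappa_yB(t|x,y)}=\frac{1-\rho^2s^2}{\kappa_y(1-\rho s^2)}=1+\rho,\]
as required. For fixed $y$, put $\vartheta_t=(1+\sqrt\rho\,ts)/2$. Then $\sum_t\vartheta_t^2/B(t|x,y)=(1-\rho^2s^2)/(1-\rho)$ for both $x$. The event $T=(*,y)$ is independent of $x$, so the mmse is at least the variance times
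\[\kappa_y\frac{1-\rho}{1-\rho^2s^2}+1-\kappa_y=\frac1{1+\rho}.\]
Thus $T$ is dominated. \qed

\emph{Remark.} A noiseless imitation of the channel, as in \cite{DKS}, has a transcript that is a separator which each coalition can generate from its own view. Such separators do not suffice for this converse. For a binary symmetric main channel with crossover probability in $(0,1/2)$, write $T_{xy}=T(t|x,y)$. The rank condition is $\Gamma T_{00}T_{11}=T_{01}T_{10}$. Since $a+b\le1+ab$ for $a,b\in[0,1]$,
\[\min(T_{01},T_{00})+\min(T_{01},T_{11})\le T_{01}+T_{10}/\Gamma.\]
If each coalition can generate $T$, each minimum sums over $t$ to at least $1-p$. This forces $p\ge\frac12(1-\Gamma^{-1})$, which is strictly above the true threshold.

\section{Hardness: Proof of Theorem~\ref{t:np}}\label{s:np}

We reduce from the NP-complete problem of deciding whether a simple graph has a cut with at least $k$ edges \cite{GJS}. To avoid confusion, we call the edges of this graph \emph{links}. Let it have vertex set $\mathcal V$, no isolated vertices, and $M$ links, where $1\le k\le M$. Put
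\[q=\frac{M}{M+k-\frac12},\qquad w=\frac{1-q}2=\frac{q(k-\frac12)}{2M},\qquad m_v=\frac{q\deg v}{2M},\qquad R=1296M^3.\]
Note that $\sum_vm_v=q$ and that $w,m_v\ge1/(8M)$.

The alphabets of both users are $\{0\}\cup\mathcal V$. We specify the channel by weights, to be normalized for each input. This normalization affects neither tilts nor separators.
\begin{itemize}
\item The pair $(0,0)$ has weight $1$. The pairs $(0,v)$ and $(v,0)$ have weight $R(w+m_v)$. The pair $(v,v)$ has weight $R^2m_v$. There are no other edges.
\item Each link $e=\{v,v'\}$ is an output symbol for Eve. It takes weight $q/M$ from each of $(0,0)$, $(0,v)$, $(0,v')$, $(v,0)$ and $(v',0)$.
\item On the remaining weight of each pair, Eve receives $(x,y)$.
\end{itemize}
The table can be computed in polynomial time.

\subsection{A large cut gives positive capacity}

Suppose $\mathrm{cut}(S)\ge k$. Apply Lemma~\ref{l:supp} at $(0,0)$ with $\mathcal B=S$ and $\mathcal A=\mathcal V\setminus S$. Every link meets one of these sets, and the cut links meet both. So $\alpha+\beta=q(M+\mathrm{cut}(S))/M>1$.

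\subsection{No large cut gives zero capacity}

Suppose every cut has at most $k-1$ links. Split the weight matrix into the following rank-one matrices:
\begin{itemize}
\item a row matrix, with $w$ at $(0,0)$ and $Rw$ at each $(0,v)$;
\item its transpose;
\item for each $v$, the matrix $m_v(1,R)^{\mathsf T}(1,R)$ on $\{0,v\}^2$.
\end{itemize}
This defines a separator $T$. When the fixed symbol is a vertex, $Z$ determines the other symbol, so domination is immediate. By symmetry, only the case $x=0$ remains.

Write the distribution of $y$ as $b_y$ times the weight of $(0,y)$. Shift the function $g$ so that $g(0)=0$. Let $\tau_*$ and $\tau_v$ be the optimal estimates of $g$ when $T$ is the row matrix and the matrix of $v$, respectively. Then
\begin{equation}
\mmse(g|T)\ge b_0\Bigl(w\tau_*^2+\sum_vm_v\tau_v^2\Bigr)+162M^2\sum_vb_v\bigl((g(v)-\tau_*)^2+(g(v)-\tau_v)^2\bigr).\label{e:np}
\end{equation}
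Let $S=\{v:|\tau_v-\tau_*|\le|\tau_*|/(8M)\}$. Estimate $g$ from $Z$ as follows. If $Z$ reveals $y$, answer exactly. If $Z$ is a link meeting $S$, answer $\tau_*$. Otherwise answer $0$.

The number of links meeting $S$ is $\frac12(\sum_{v\in S}\deg v+\mathrm{cut}(S))$. So the loss at $y=0$ is
\[b_0\tau_*^2\Bigl(\sum_{v\in S}m_v+\frac{q\,\mathrm{cut}(S)}{2M}\Bigr)\le b_0\tau_*^2\Bigl(\sum_{v\in S}m_v+w-\frac q{4M}\Bigr).\]
For $v\in S$ we have $\tau_v^2\ge(1-\frac1{4M})\tau_*^2$. Hence this loss is at most the first term of \eqref{e:np}.

At $y=v$, the links have total weight $q\deg(v)/M\le1$. The answer is $\tau_*$, or it is $0$ and $v\notin S$. In the latter case,
\[|g(v)|\le|g(v)-\tau_*|+8M|\tau_v-\tau_*|\le9M\bigl(|g(v)-\tau_*|+|g(v)-\tau_v|\bigr).\]
In both cases, the loss is at most the term for $v$ in the last sum of \eqref{e:np}.

Therefore $\mmse(g|Z)\le\mmse(g|T)$. The separator is dominated, and $C_{2P}=0$ by Theorem~\ref{t:sep}. \qed

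\section{Summary}

For honest-but-curious users and finite alphabets, $2$-private OT has positive capacity exactly when some tilt of some power of the channel violates the variance inequality \eqref{V}. A dominated separator excludes violations at all block lengths. These two tools give exact criteria for four families of channels, and they show that nontrivial degraded erasure channels do support $2$-private OT. They also show that the general decision problem is NP-hard.

\section{Discussion and Open Problems}

\begin{itemize}
\item Theorem~\ref{t:main} puts no bound on $n$, and we do not know whether positivity is decidable. Appendix~\ref{a:ex} shows that $n=1$ is not enough in (iii). We have not settled whether it is enough in (iv).
\item We do not know whether every channel of zero capacity has a dominated separator.
\item The rates given by our construction are very small. Finding the value of $C_{2P}$ for the degraded erasure channel calls for other methods.
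\item Protocol~\ref{p:1} relies on the users rejecting blocks as prescribed. A malicious user could base these decisions on Eve's output, so our achievability proof does not cover malicious users.
\end{itemize}

\appendices

\section{Proof of Lemma~\ref{l:2}}\label{a:2}

Take independent runs of Protocol~\ref{p:1}. Call them \emph{ideal} for a coalition if their noise bits $N$ are i.i.d.\ Bernoulli$(\theta)$ and independent of its view of those runs. We first analyze each coalition in its ideal case.

\emph{Bit OT.} Group the runs in pairs $(A,B),(A',B')$. Alice announces $A\oplus A'$, so Bob learns $N\oplus N'$. Call the pair \emph{erased} if $N\ne N'$ and \emph{clear} otherwise. On an erased pair, $A$ is uniform given the views of Bob and Eve. On a clear pair, $B=A$ with probability $(1-\theta)^2/(\theta^2+(1-\theta)^2)>1/2$.

Bob picks a random set $L_U$ of $r$ clear pairs and a random set $L_{\overline U}$ of $r$ erased pairs. He publishes $(L_0,L_1)$. If there are too few pairs of either kind, he aborts and outputs $0$. For $j=0,1$ and each pair $i\in L_j$, Alice publishes $K_j\oplus A_i$. Bob decodes $K_U$ by majority.

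Given the earlier view of Alice and Eve, the types of the pairs are i.i.d. So the law of Bob's message does not depend on $U$. For Bob and Eve, every copy of $K_{\overline U}$ is masked by an independent uniform bit. The error probability is as small as desired once $r$, and then the number of pairs, is large.

\emph{Linear evaluation.} Fix a basis $\zeta_1,\dots,\zeta_8$ of $\F$ over the binary field. Alice draws $\bar s,r_1,\dots,r_8\in\F$ independently and uniformly, and sets $\bar r=\sum_jr_j$. Bob draws $\bar u=\sum_ju_j\zeta_j$ uniformly. For each $j$, eight bit OTs with choice $u_j$ give him $r_j+u_j\zeta_j\bar s$. He adds the results to get $\bar h$.

In the ideal case for Alice and Eve, their view is independent of $\bar u$. The eight chosen values sum to $h^*$, and they are uniform and independent of $(\bar s,\bar u)$. In the ideal case for Bob and Eve, their view depends on Alice's field elements only through these values. So $\bar s$ is uniform given $(V_B,V_E,h^*)$.

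\emph{Real runs.} Fix the number of runs so that the ideal error probability is at most $\varepsilon/2$. By Lemma~\ref{l:1}, for large $\ell$ the joint law of each coalition's view of the runs and the noise bits is within total variation distance $\varepsilon/2$ of an ideal one. All later variables are functions of these and of fresh randomness. Passing to the real runs therefore adds at most $\varepsilon/2$ to the error probability and at most $\varepsilon$ to each distance from conditional uniformity. \qed

\section{Proof of Lemma~\ref{l:3}}\label{a:3}

By \cite{GS}, there is a sequence of function fields over $\F$ whose genera $G$ tend to infinity with bounded consecutive ratios, each with at least $15G$ rational places. Fix distinct rational places $P_\infty$, $P_1,\dots,P_{10G}$ and $R_1,\dots,R_G$. Let $\mathcal L_1$ and $\mathcal L_2$ be the Riemann--Roch spaces of $(4G-1)P_\infty$ and $(8G-2)P_\infty$. We need three facts.
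\begin{itemize}
\item The product of two elements of $\mathcal L_1$ lies in $\mathcal L_2$.
\item By the Riemann--Roch theorem, evaluation of $\mathcal L_1$ at any $2G$ of the places $P_i,R_j$ is surjective.
\item A nonzero element of $\mathcal L_2$ has at most $8G-2$ zeros. So an element of $\mathcal L_2$ can be recovered from its values at $P_1,\dots,P_{10G}$ despite $G$ errors.
\end{itemize}

\begin{protocol}[String OT at a constant rate]
\emph{Parameters:} a genus $G$ as above, with $K_0,K_1\in\F^G$, so that $m=8G$.
\begin{enumerate}
\item The users run the protocol of Lemma~\ref{l:2} independently $10G$ times. They obtain $(\bar s_i,\bar r_i)$ and $(\bar u_i,\bar h_i)$.
\item Bob draws $u\in\mathcal L_1$ uniformly subject to $u(R_j)=U$ for all $j$. He sends $c_i=u(P_i)-\bar u_i$.
\item Alice independently draws $s\in\mathcal L_1$ and $r\in\mathcal L_2$ uniformly, subject to $s(R_j)=K_{1,j}-K_{0,j}$ and $r(R_j)=K_{0,j}$. She sends $c_i'=s(P_i)-\bar s_i$ and $c_i''=r(P_i)+\bar s_ic_i-\bar r_i$.
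\item Bob decodes the word $(c_i'u(P_i)+c_i''+\bar h_i)_i$ to a nearest element of $\mathcal L_2$. He outputs its values at $R_1,\dots,R_G$.
\end{enumerate}
\end{protocol}

Let $\xi$ be the probability that a Binomial$(10G,1/20)$ variable exceeds $G$. It is exponentially small in $G$.

\emph{Correctness.} Put $h=su+r$, so that $h(R_j)=K_{U,j}$. Direct substitution gives
\begin{equation}
h(P_i)=c_i'u(P_i)+c_i''+h_i^*.\label{e:h}
\end{equation}
Bob's word is thus wrong only where $\bar h_i\ne h_i^*$. So $P[\hat K\ne K_U]\le\xi$.

\emph{Marking runs.} Suppose $S\in\F$ is $\varepsilon$-uniform given $V$. For the analysis, mark the outcome \emph{good} with probability $\min_{s'}P(s'|V)/P(S|V)$, and \emph{bad} otherwise. Given $V$ and a good mark, $S$ is exactly uniform. A bad mark has probability at most $256\varepsilon=1/20$. When the runs are marked independently, more than $G$ are bad with probability at most $\xi$. The marks are independent of $(K_0,K_1,U)$.

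\emph{Privacy of the choice.} Mark each run using $S=\bar u_i$ and the view of Alice and Eve in that run. Condition on these views and on marks with at most $G$ bad runs. At the bad places, the values $u(P_i)$ are jointly uniform for either value of $U$. At the good places, the $\bar u_i$ are independent uniform masks. So $(c_i)_i$ is uniform whatever $U$ is. The rest of the coalition's view is computed from this message and Alice's own data. Hence, outside an event of probability at most $\xi$ that is determined by the marks, $(V_A,V_E)$ is independent of $U$. This gives $I(U;V_A,V_E)\le\xi$ bits, and so \eqref{e:3} holds.

\emph{Privacy of the other string.} Mark each run using $S=\bar s_i$ and the view of Bob and Eve in that run, enlarged by $h_i^*$. Condition on these views and on marks with at most $G$ bad runs. By \eqref{e:h}, the public messages of Steps 2 and 3 are then determined by $u$, $h$ and $(c_i')_i$.

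Given $(K_0,K_1,U,u,s)$, the function $h$ is uniform in $\mathcal L_2$ subject to $h(R_j)=K_{U,j}$. So $s$ is independent of $(u,h)$ given the inputs, and the law of $(u,h)$ depends only on $(U,K_U)$. The values $s(P_i)$ at the bad places are jointly uniform, and the other values are masked by $\bar s_i$. Thus $(c_i')_i$ is uniform given the inputs and $(u,h)$. It follows that
\begin{equation}
I(K_{\overline U};V_B,V_E,K_U)\le m\xi\ \text{ bits},\label{e:other}
\end{equation}
which gives \eqref{e:2}.

\emph{Privacy against Eve alone.} Condition on $U=0$. By \eqref{e:other} and Pinsker's inequality, $K_1$ is exponentially close to uniform given $(K_0,V_E)$. The laws of $(K_0,K_1,V_E)$ under $U=0$ and $U=1$ are within distance $\xi$, so this remains true without the conditioning. By continuity of entropy for $m$-bit strings, $I(K_1;K_0,V_E)\to0$. Symmetrically, $I(K_0;K_1,V_E)\to0$. The chain rule now gives \eqref{e:4}:
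\[I(K_0,K_1,U;V_E)\le I(K_0;K_1,V_E)+I(K_1;K_0,V_E)+I(U;V_A,V_E)\to0.\]

\emph{Rate.} If one run uses the channel $n_0$ times, the protocol transfers $8G$ bits in $10Gn_0$ uses. For a given $n$, use the largest genus that fits. Since consecutive genera have bounded ratio, $m/n$ stays bounded away from zero. Shortening the strings makes it converge to a positive limit. \qed

\section{One Letter Is Not Enough for the Variance Inequality}\label{a:ex}

Let $X$ and $Y$ be binary, and specify a channel by weights as in Section~\ref{s:np}. The symbol $Z=\bot$ has weight $1$ on each of $(0,0)$, $(0,1)$ and $(1,0)$. The symbol $Z=(x,y)$ has weight $8$ on $(0,1)$ and on $(1,0)$, and weight $1/2$ on $(1,1)$. There are no other weights.

\emph{Inequality \eqref{V} holds for $n=1$.} By continuity, it suffices to take $a=(1,\lambda)$ and $b=(1,\mu)$ with $\lambda,\mu>0$. Put $h_{xy}=f(x)-g(y)$. We must show that
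\[h_{00}^2+9\mu h_{01}^2+9\lambda h_{10}^2+\tfrac{\lambda\mu}2h_{11}^2\ge\tfrac\mu{1+\mu}(h_{00}-h_{01})^2+\tfrac\lambda{1+\lambda}(h_{00}-h_{10})^2.\]
By Cauchy--Schwarz, the first term on the right is at most $5\mu h_{01}^2+\frac\mu{\mu+4/5}h_{00}^2$, and similarly for the second. Since $h_{00}=h_{01}+h_{10}-h_{11}$, Cauchy--Schwarz also gives
\[4\mu h_{01}^2+4\lambda h_{10}^2+\tfrac{\lambda\mu}2h_{11}^2\ge\frac{\lambda\mu}{2+(\lambda+\mu)/4}\,h_{00}^2.\]
It remains to check that
\[\frac{\lambda\mu}{2+(\lambda+\mu)/4}\ge\frac{\lambda\mu-16/25}{(\lambda+4/5)(\mu+4/5)}.\]
This is trivial if $\lambda\mu\le16/25$. Otherwise $\lambda+\mu>8/5$, and the right denominator exceeds the left one.

\emph{Inequality \eqref{D} fails for $n=1$.} Take $\lambda=\mu=t$ and $\varphi=\gamma=(1/100,\,1/t)$. As $t\to0$, the right side of \eqref{D} tends to $2\ln1.01>0$. The left side tends to $\ln0.6801<0$.

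By Theorem~\ref{t:main}, $C_{2P}>0$, and \eqref{V} must fail for some $n\ge2$.

\begin{thebibliography}{99}
\bibitem{Kil88} J. Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. STOC}, 1988.
\bibitem{CK} C. Cr\'epeau and J. Kilian, ``Achieving oblivious transfer using weakened security assumptions,'' in \emph{Proc. FOCS}, 1988.
\bibitem{Kil00} J. Kilian, ``More general completeness theorems for secure two-party computation,'' in \emph{Proc. STOC}, 2000.
\bibitem{NW} A. C. A. Nascimento and A. Winter, ``On the oblivious-transfer capacity of noisy resources,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``On oblivious transfer capacity,'' in \emph{Information Theory, Combinatorics, and Search Theory}, Springer, 2013.
\bibitem{MDPD} M. Mishra, B. K. Dey, V. M. Prabhakaran and S. Diggavi, ``Wiretapped oblivious transfer,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017; arXiv:1604.05668.
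\bibitem{PKL} T. Pei, W. Kang and N. Liu, ``Capacity results for the wiretapped oblivious transfer,'' arXiv:2207.06363, 2022.
\bibitem{DKS} I. Damg{\aa}rd, J. Kilian and L. Salvail, ``On the (im)possibility of basing oblivious transfer and bit commitment on weakened security assumptions,'' in \emph{Proc. EUROCRYPT}, 1999.
\bibitem{Wul} J. Wullschleger, ``Oblivious transfer from weak noisy channels,'' in \emph{Proc. TCC}, 2009.
\bibitem{KMS} D. Khurana, H. K. Maji and A. Sahai, ``Secure computation from elastic noisy channels,'' in \emph{Proc. EUROCRYPT}, 2016.
\bibitem{CDLR} I. Cascudo, I. Damg{\aa}rd, F. Lacerda and S. Ranellucci, ``Oblivious transfer from any non-trivial elastic noisy channel via secret key agreement,'' in \emph{Proc. TCC}, 2016.
\bibitem{HMSS} I. Haitner, N. Mazor, R. Shaltiel and J. Silbak, ``Channels of small log-ratio leakage and characterization of two-party differentially private computation,'' in \emph{Proc. TCC}, 2019; arXiv:2105.00770.
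\bibitem{OW} A. Orlitsky and A. Wigderson, ``Secrecy enhancement via public discussion,'' in \emph{Proc. ISIT}, 1993.
\bibitem{GGK} A. Gohari, O. G\"unl\"u and G. Kramer, ``Coding for positive rate in the source model key agreement problem,'' arXiv:1709.05174.
\bibitem{Mau} U. Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{PGR} J. Pauwels, N. Gisin and R. Renner, ``Bipartite bound information exists,'' arXiv:2607.25838, 2026.
\bibitem{MP} A. Makur and Y. Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{Cre} C. Cr\'epeau, ``Efficient cryptographic protocols based on noisy channels,'' in \emph{Proc. EUROCRYPT}, 1997.
\bibitem{Gil} N. Gilboa, ``Two party RSA key generation,'' in \emph{Proc. CRYPTO}, 1999.
\bibitem{HIKN} D. Harnik, Y. Ishai, E. Kushilevitz and J. B. Nielsen, ``OT-combiners via secure computation,'' in \emph{Proc. TCC}, 2008.
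\bibitem{CC} H. Chen and R. Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.
\bibitem{GJS} M. R. Garey, D. S. Johnson and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol. 1, 1976.
\bibitem{GS} A. Garcia and H. Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol. 61, 1996.
\end{thebibliography}
\end{document}
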